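# The size of formulations implying the lifted time-dependent cycle inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Time-Dependent TSP; Extended formulations; Lower bounds

**Abstract.** Miranda-Bront, Méndez-Díaz and Zabala lifted the time-dependent cycle inequalities into five families of facets for the travelling salesman problem with position-dependent costs. For $n$ customers, the unlifted inequalities and one of the five families follow from a linear formulation of size $O(n^4)$. We prove that a linear relaxation implying any one of the other four families has size $2^{\Omega(n^{1/3}/\log^4 n)}$, whatever additional variables and valid inequalities it uses. This bound needs both exactness and linearity. All five families are implied up to an additive error $\varepsilon\in(0,1]$ by a linear formulation of size $(n/\varepsilon)^{O(\log n)}$, and exactly by a semidefinite formulation of size $n^{O(\log n)}$.

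## 1. Introduction and literature review

In the *Time-Dependent Travelling Salesman Problem* (TDTSP), a vehicle leaves a depot, serves $n$ customers once each and comes back. We consider the version in which the cost of an arc depends on its position in the tour.

Picard and Queyranne (1978) model the problem with one variable for each arc and position. Abeledo et al. (2013) study the resulting polytope and introduce the admissible flow constraints, some of which are used in the recent algorithm of Soulignac (2026). Miranda-Bront et al. (2014) introduce the *Time-Dependent Cycle Inequalities* (TDCI) and separate them in polynomial time. By lifting them they obtain five families of facets, all of which are admissible flow constraints. They separate these heuristically and use two of the families in a Branch and Cut algorithm.

An alternative to separation is to add variables so that a whole family of cuts holds automatically. Godinho et al. (2014) strengthen the model of Picard and Queyranne with one flow for each customer, in which that customer cannot be repeated. Their formulation has polynomial size, and its gap is close to zero on many test instances. The same idea captures the TDCI and one of the five lifted families. It is natural to ask whether a better formulation captures the other four.

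Known lower bounds do not answer this question. Fiorini et al. (2015) and Rothvoss (2017) prove exponential bounds for the TSP polytope, and Avis and Tiwary (2017) treat the comb inequalities. Pelleriti and Pokutta (2026) obtain exponential bounds even for approximate and semidefinite formulations of the metric TSP. A relaxation that only has to imply lifted TDCI is not required to describe or approximate any of these objects. We know of no earlier superpolynomial bound for such relaxations.

We show that the answer is negative. Each of the four remaining families, including the two used in the Branch and Cut algorithm, forces size $2^{\Omega(n^{1/3}/\log^4 n)}$ on every linear relaxation that implies it. No complexity or symmetry assumption is made. We also show that the size becomes quasi-polynomial if inverse-polynomial violations are tolerated, or if a semidefinite constraint is allowed. Thus the lower bound cannot come from a method that also applies to such approximate or semidefinite formulations. An exponential gap between linear and semidefinite relaxations was shown earlier by Braun et al. (2015), for a different family of inequalities on the correlation polytope.

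Our proof finds a pebbling problem inside the slack matrix of the lifted TDCI. The submatrix counts the solutions of a search problem minus one, a form studied by Hrubeš (2012) and Göös et al. (2018). For search problems of this kind, de Rezende et al. (2020) prove communication lower bounds by the rank method of Razborov (1990) and Pitassi and Robere (2018). Communication lower bounds do not in general carry over to formulations (Göös et al., 2018, Section 2.3). We bridge this gap with a pebbling graph that stays well connected when nodes are deleted.

Section 2 presents the inequalities and computes their slacks. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 closes with open questions.

## 2. Models

Logarithms are in base 2. We write $[m]=\{1,\dots,m\}$, while a statement in brackets denotes its 0/1 indicator. The symbol $\circ$ denotes the entrywise product, and a constant added to a matrix is added to every entry.

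### 2.1. Lifted time-dependent cycle inequalities

The depot is $0$ and the customers are $1,\dots,n$. Let $y_{ijk}=1$ if the tour is at $i$ in period $k$ and at $j$ in period $k+1$, and put $x_{ik}=\sum_j y_{ijk}$. Let $P^n$ be the convex hull of the vectors $y$ of all tours.

Take distinct customers $v_1,\dots,v_l$ with $l\ge4$, set $v_{l+1}=v_1$, and take a starting period $1\le k\le n-l$. The associated TDCI is $\Phi\le0$, where
$$\Phi=\sum_{i=1}^{l}y_{v_iv_{i+1},k+i-1}-\sum_{i=2}^{l}x_{v_i,k+i-1}.$$
A chord can leave or enter the cycle on schedule, so we write
$$\mathrm{out}(i,j)=y_{v_iv_j,k+i-1},\qquad \mathrm{in}(i,j)=y_{v_iv_j,k+j-2}.$$
The facets (24)–(28) of Miranda-Bront et al. (2014) are, in that order,
$$\Phi+\sum_{2\le j<i\le l}\mathrm{out}(i,j)+\sum_{i=2}^{l-1}\mathrm{out}(i,1)\le0,\tag{L1}$$
$$\Phi+\sum_{j=3}^{l}\mathrm{in}(1,j)+\sum_{i=2}^{l-1}\mathrm{out}(i,1)\le0,\tag{L2}$$
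$$\Phi+\sum_{2\le j<i\le l}\mathrm{in}(i,j)+\sum_{j=2}^{l-1}\mathrm{out}(l,j)\le0,\tag{L3}$$
$$\Phi+\sum_{2\le j<i\le l}\mathrm{in}(i,j)+\sum_{j=3}^{l}\mathrm{in}(1,j)\le0,\tag{L4}$$
$$\Phi+\sum_{2\le j<i\le l-1}\mathrm{in}(i,j)+\sum_{j=3}^{l}\mathrm{in}(1,j)+\mathrm{out}(l-1,1)\le0.\tag{L5}$$

### 2.2. Extended formulations

A *linear formulation* is a system of linear equations and inequalities, in $y$ and any additional real variables, whose projection $Q$ onto $y$ contains $P^n$. Its *size* is the number of inequalities. A *semidefinite formulation* has a linear matrix inequality instead, and its size is the order of the matrix.

A formulation *$\varepsilon$-implies* a family if no point of $Q$ violates a member, scaled as above, by more than $\varepsilon$. When $\varepsilon=0$ we say that it *implies* the family.

The *slack matrix* $S$ of a family has a row for each inequality and a column for each tour. Its *nonnegative rank* $\operatorname{rk}_+S$ is the least number of nonnegative rank-one matrices with sum $S$. Its *semidefinite rank* $\operatorname{rk}_{\rm psd}S$ is the least order of positive semidefinite matrices, one for each row and column, whose inner products give $S$. We use the factorization theorem of Yannakakis (1991) in its form for relaxations (Braun et al., 2015; Fawzi et al., 2015).

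**Theorem 1** (Factorization). *If a linear formulation of size $r$ $\varepsilon$-implies the family, then $\operatorname{rk}_+(S+\varepsilon)\le r+1$. Conversely, the family is $\varepsilon$-implied by a linear formulation of size $\operatorname{rk}_+(S+\varepsilon)$, and implied by a semidefinite formulation of size $\operatorname{rk}_{\rm psd}S$.*

### 2.3. Relation between the families

Given a tour, let $\pi_i$ be the customer it visits in period $k+i-1$, for $1\le i\le l+1$. Let $\sigma_t$ be its slack in inequality (L$t$). We call a position $i\in\{3,\dots,l+1\}$ *charged* if
$$\pi_{i-1}=v_{i-1}\quad\text{and}\quad \pi_i\notin\{v_1,\dots,v_i\}.$$
Writing each $x$ variable in (L1) as the sum of its leaving arcs gives
$$\sigma_1=\#\{\text{charged positions}\}-[\pi_1=v_1,\ \pi_2=v_2].\tag{1}$$
Using entering arcs instead, we get for $t=3,4,5$
$$\sigma_t=\sum_{j=2}^{l}[\pi_j=v_j,\ \pi_{j-1}\notin F_t(j)]-\tau_t,\tag{2}$$
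with the following sets and indicators.

| $t$ | $F_t(j)$ | $\tau_t$ |
|---|---|---|
| 3 | $\{v_{j-1},\dots,v_l\}$ | $[\pi_l=v_l,\ \pi_{l+1}\in\{v_1,\dots,v_{l-1}\}]$ |
| 4 | $\{v_{j-1},\dots,v_l\}\cup\{v_1\}$ | $[\pi_l=v_l,\ \pi_{l+1}=v_1]$ |
| 5 | $\{v_{j-1},\dots,v_{l-1}\}\cup\{v_1\}$ | $\tau_4+[\pi_{l-1}=v_{l-1},\ \pi_l=v_1]$ |

**Proposition 1.** *Reversing both $(v_1,\dots,v_{l+1})$ and $(\pi_1,\dots,\pi_{l+1})$ exchanges $\sigma_1$ and $\sigma_4$. Moreover, if $\tau_4=1$, then $\sigma_3=\sigma_4=\sigma_5$.*

**Proof.** Substituting $l+2-i$ for each index $i$ turns (1) into (2) with $t=4$. If $\tau_4=1$, then $\tau_3=\tau_5=1$, and neither $v_1$ nor $v_l$ occurs among $\pi_1,\dots,\pi_{l-1}$. The three sets $F_t(j)$ differ only in these two customers. □

## 3. Lower bound for linear formulations

This section proves our main result. We use the convention $\log(1/0)=\infty$.

**Theorem 2.** *There are constants $c,b_0>0$ with the following property. Let $n\ge2l$, $1\le k\le n-l$ and $\varepsilon\ge0$, and suppose that*
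$$b=\min\{\log(1/\varepsilon),\ l^{1/3}\log l\}\ge b_0 .$$
*Fix one of the families (L1), (L3), (L4), (L5). Every linear formulation that $\varepsilon$-implies its members of length $l$ and starting period $k$ has size at least $2^{cb/\log^5b}$. In particular, implying the family requires size $2^{\Omega(n^{1/3}/\log^4n)}$.*

### 3.1. A submatrix of the slack matrix

Let $G$ be a digraph on $[m]$, $m\ge2$, whose arcs go from smaller to larger nodes. Let $\Gamma(j)$ be the set of predecessors of $j$, and assume $1\le|\Gamma(j)|\le2$ for $j\ge2$. For $Z\subseteq[m]$, define the set of *witnesses*
$$W(Z)=\{j\notin Z:\ \Gamma(j)\subseteq Z\}.$$
Put $q=4m$. For strings $\alpha,\beta\in\mathbb Z_q^m$, let $Z=Z(\alpha,\beta)=\{j:\alpha_j=\beta_j\}$ and
$$M(\alpha,\beta)=|W(Z)|-[m\notin Z].\tag{3}$$
The matrix $M$ is nonnegative, because the smallest node outside $Z$ is a witness.

By (1), a tour can leave the cycle free of charge by moving to an earlier customer of the cycle. We arrange the customers so that departures are charged only at witnesses and at the last position.

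**Proposition 2.** *Let $l\ge2mq^2$, $n\ge2l$ and $1\le k\le n-l$. For each of (L1), (L3), (L4), (L5), the slack matrix of the members of length $l$ and starting period $k$ contains $M$ as a submatrix.*

**Proof.** For $j\ge2$ write $\Gamma(j)=\{a(j),a'(j)\}$, possibly with $a(j)=a'(j)$. We use symbols $(j,0,u)$ for $j\ge1$, and symbols $(j,1,u)$ and $(j,2,u,u')$ for $j\ge2$, where $u,u'\in\mathbb Z_q$.

For a string $\alpha$, form a word by writing the following items for $j=1,\dots,m$ in turn.

1. If $j\ge2$, the symbol $(j,1,\alpha_{a(j)})$.
2. If $j\ge2$, the symbol $(j,2,\alpha_{a(j)},\alpha_{a'(j)})$.
3. The symbol $(j,0,\alpha_j)$.
4. The symbols $(i,1,\alpha_j+s)$ for all $i$ with $a(i)=j$ and all $s\ne0$, followed by the symbols $(i,2,u,\alpha_j+s)$ for all $i$ with $a'(i)=j$, all $u$ and all $s\ne0$. These are listed in a fixed order of the indices $i,u,s$.

No symbol is repeated, and the length is $m+(m-1)(q^2+1)\le l-2$. Prefix new symbols, the same for every $\alpha$, to obtain a word $w(\alpha)$ of length $l$. It begins with at least two fixed symbols and ends with $(m,0,\alpha_m)$.

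Fewer than $2mq$ symbols are missing from $w(\alpha)$. We can therefore identify all symbols, and one more symbol $*$, with distinct customers. Let the cycle be $(v_1,\dots,v_l)=w(\alpha)$, and choose a tour with $(\pi_1,\dots,\pi_{l+1})=(w(\beta),*)$. The prefix contains no charged position. We examine the remaining positions.

- *Item 1 is never charged.* If the symbols differ, then $\beta_{a(j)}\ne\alpha_{a(j)}$. The tour's symbol then occurs earlier in the cycle, in item 4 of $a(j)$.
- *Item 2 is never charged.* If item 1 agrees and item 2 differs, then $\beta_{a'(j)}\ne\alpha_{a'(j)}$. The tour's symbol occurs earlier in the cycle, in item 4 of $a'(j)$.
- *Item 3 is charged exactly when $j\in W(Z)$.* The preceding position agrees if and only if $\Gamma(j)\subseteq Z$. If $j\in Z$, item 3 agrees. Otherwise $(j,0,\beta_j)$ is not in the cycle.
- *Item 4 is never charged.* The positions of items 3 and 4 either all agree or all differ.
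- *Position $l+1$ is charged exactly when $m\in Z$*, since $*$ is not in the cycle.

Hence $\sigma_1=|W(Z)|+[m\in Z]-1=M(\alpha,\beta)$. After both sequences are reversed we have $\tau_4=1$, so Proposition 1 gives the other three families. □

### 3.2. Choice of the graph

The *pebble game* on an acyclic digraph starts with no pebbles. A move either removes a pebble or places one on a node whose predecessors all carry pebbles.

**Theorem 3** (Paul et al., 1977). *There is a constant $c_0>0$ such that, for every large $N$, some acyclic digraph with $N$ nodes and indegree at most two has a node that cannot be pebbled with fewer than $c_0N/\log N$ pebbles.*

Orders between those of their construction are obtained by adding isolated nodes.

We need a second property: after a few nodes are deleted, a single node should still reach almost all the others. The argument with good indices below follows Erdős et al. (1975). Alwen et al. (2018) combine the same two ingredients for another purpose.

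**Proposition 3.** *For every large $m$ there are a graph $G$ as in Section 3.1, integers $h=\Omega(m/\log^2m)$ and $\lambda=O(\log^2m)$, and sets $K(U)\subseteq[m]$ for $U\subseteq[m]$, such that:*

*(a) node $m$ cannot be pebbled with at most $h$ pebbles;*

*(b) $U\subseteq K(U)$ and $|K(U)|\le\lambda|U|$;*

*(c) $K(U)\subseteq K(U')$ whenever $U\subseteq U'$;*

*(d) $|W(K(U))|\le1$.*

**Proof.** Let $\Delta=\lceil\log m\rceil+3$ and $N=\lceil m/\Delta\rceil$. Split $[m]$ into consecutive blocks $D_1,\dots,D_N$, where $D_j$ begins at $e_j=1+(j-1)\Delta$, and put $D_0=\emptyset$. Let $H$ be the graph of Theorem 3, numbered topologically by $[N]$. The graph $G$ has three kinds of arcs:

- the path $1\to2\to\dots\to m$;
- an arc from $e_{j-2^i}$ to $e_j-i-2$, whenever $i\ge0$ and $2^i<j\le N$;
- arcs $e_a\to e_j-1$ and $e_{a'}\to e_j$, whenever $j$ has predecessors $a\le a'$ in $H$, where $a=a'$ if there is only one.

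All arcs go forward, and every node other than 1 has one or two predecessors.

To prove (a), map each pebble configuration of $G$ to one of $H$. A pebble on $e_j$ maps to $j$. A pebble on $e_j-1$ maps to the smaller predecessor $a$ of $j$, if there is one. Other pebbles are ignored.

Placing a pebble on $e_j-1$ does not change the image, since $e_a$ must already be pebbled. A pebble can be placed on $e_j$ only when the image contains all predecessors of $j$. The images thus form a legal play on $H$ with no more pebbles. Because of the path, a play that reaches $m$ pebbles every $e_j$ at some time. This gives (a) with $h=\lceil c_0N/\log N\rceil-1$.

Given $U$, let $\hat U$ be the set of $j\in[N]$ such that $U$ meets $D_{j-1}\cup D_j$. Then $|\hat U|\le2|U|$. Call $j\in[N]$ *good* if
$$\sum_{s\in\hat U}\frac1{|j-s|+1}<\frac14 .$$
Good indices lie outside $\hat U$. Summing over $j$ shows that at most $16(1+\ln m)|U|$ indices are not good.

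We claim that if $f<j$ are good, then $G-U$ has a path from $e_f$ to $e_j$. By the first two kinds of arcs, it suffices to go from $f$ to $j$ by adding powers of two while avoiding $\hat U$.

Put $L=j-f+1$. For $f\le w\le j$, go from $f$ to $w$ by adding the powers in the binary expansion of $w-f$ in increasing order. If this route meets $f+r\in\hat U$, then $1\le r<L$, and $w-f\equiv r$ modulo the least power of two exceeding $r$. This holds for at most $\lceil L/(r+1)\rceil\le2L/(r+1)$ values of $w$. Since $f$ is good, fewer than $L/2$ values of $w$ are blocked. Symmetrically, fewer than $L/2$ values of $w$ have no route to $j$. Some $w$ has both routes, which proves the claim.

If no index is good, put $K(U)=[m]$. Otherwise let $f$ be the smallest good index, and let $K(U)$ be the complement in $[m]$ of the set reachable from $e_f$ in $G-U$. By the claim, $K(U)$ misses every block with a good index. This gives (b) with $\lambda=\lceil16\Delta(1+\ln m)\rceil$.

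If $U\subseteq U'$, an index that is good for $U'$ is good for $U$, so the claim also gives (c). Finally, each reachable node other than $e_f$ has a reachable predecessor, which gives (d). □

From now on $G$ is this graph and $m$ is large. We set
$$d=\left\lfloor\frac{h}{8\lambda}\right\rfloor=\Omega\!\left(\frac{m}{\log^4m}\right),\qquad \rho=\binom mh q^{m-h}.$$
Since $h!\ge(h/\mathrm e)^h$ and $h/\mathrm e\ge\sqrt q$ for large $m$,
$$\rho\le q^m/h!\le q^{m-h/2}.\tag{4}$$

### 3.3. A test matrix

We next build a matrix of nearly full rank that coincides with a matrix of low rank wherever a given node is a witness. This is an explicit version of the argument of de Rezende et al. (2020), including their use of reversible pebbling.

**Proposition 4.** *There are real matrices $A,A_1,\dots,A_m$, with rows and columns indexed by $\mathbb Z_q^m$, such that:*

*(a) the entries of $A$ have absolute value at most $2^m$, and $A$ acts as the identity on a subspace of dimension $(q-1)^m$;*

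*(b) $A(\alpha,\beta)=0$ if $m\in Z(\alpha,\beta)$;*

*(c) $\operatorname{rank}A_j\le\rho$, and $A(\alpha,\beta)=A_j(\alpha,\beta)$ if $j\in W(Z(\alpha,\beta))$.*

**Proof.** Allow a node $j$ to be inserted into or deleted from a set $T$ whenever $\Gamma(j)\subseteq T$. Let $\mathcal T$ consist of the sets reachable from $\emptyset$ in this way without ever exceeding $h$ elements. By Proposition 3(a), no member of $\mathcal T$ contains $m$.

Let $I$ and $J$ be the identity and all-ones matrices of order $q$. Let $B_T$ be the Kronecker product with factor $J$ at the coordinates in $T$ and factor $I-J$ at the others. Then
$$B_T(\alpha,\beta)=(-1)^{m-|T|}\,[Z(\alpha,\beta)\subseteq T],\qquad \operatorname{rank}B_T\le q^{m-|T|}.$$
Define
$$A=\sum_{T\in\mathcal T}B_T,\qquad A_j=\sum_{T\in\mathcal T:\ |T|=h,\ j\notin T}B_T .$$
The bounds on entries and ranks follow, as does (b). On the $m$-th tensor power of the kernel of $J$, the matrix $B_\emptyset$ acts as the identity and every other $B_T$ vanishes. This gives (a).

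Now let $j\in W(Z)$. Every $T\in\mathcal T$ containing $Z$ contains $\Gamma(j)$. Since $j\notin Z$, inserting or deleting $j$ pairs up these sets, except for those with $|T|=h$ and $j\notin T$. Paired sets contribute opposite signs, which proves (c). □

### 3.4. Matrices that vanish on the zeros of $M$

Each term of a nonnegative factorization of $M$ vanishes wherever $M$ does. We show that such a term, apart from a few rows, splits into few blocks that each have a common witness. We begin with a density argument in the spirit of Göös et al. (2016) and Garg et al. (2020).

Let $X\subseteq\mathbb Z_q^m$. Call $\alpha\in X$ *regular* if there is a set $K=K(U)$, with $|U|\le d$, such that for every $\beta\in\mathbb Z_q^m$ some $\alpha'\in X$ satisfies
$$\alpha'_i=\alpha_i\quad(i\in K),\qquad \alpha'_i\ne\beta_i\quad(i\notin K).\tag{5}$$

**Proposition 5.** *Fewer than $2^{-d}q^m$ elements of $X$ are not regular.*

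**Proof.** Suppose that the set $X_0$ of these elements has size at least $2^{-d}q^m$. For $U\subseteq[m]$ and $\gamma\in\mathbb Z_q^{K(U)}$, consider the subcube of strings that equal $\gamma$ on $K(U)$. Let $\mu(U,\gamma)$ be the fraction of this subcube that lies in $X_0$.

Choose $(U,\gamma)$ maximizing $2^{-|U|}\mu(U,\gamma)$. Since $K(\emptyset)=\emptyset$, the maximum is at least $2^{-d}$. Hence $|U|\le d$, and the part $X_1$ of $X_0$ in the chosen subcube is nonempty.

Fix $i\notin K(U)$ and $u\in\mathbb Z_q$. The strings with $i$-th entry $u$ make up a fraction $1/q$ of the subcube. By Proposition 3(b) and (c), they form a disjoint union of subcubes associated with $K(U\cup\{i\})$. By maximality, $X_0$ has density at most $2\mu(U,\gamma)$ in each of these. So at most a fraction $2/q$ of $X_1$ has $i$-th entry $u$.

For any $\beta$, it follows that at most a fraction $2m/q=1/2$ of $X_1$ agrees with $\beta$ somewhere outside $K(U)$. Thus every element of $X_1$ is regular, a contradiction. □

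**Proposition 6.** *If $R$ has rank at most one and vanishes wherever $M$ does, then $\operatorname{rank}(A\circ R)\le2^{1-d}q^m$.*

**Proof.** The support of $R$ is a product $X\times Y$. By Proposition 5, the rows of $X$ that are not regular contribute at most $2^{-d}q^m$ to the rank.

Choose a set $K$ as in (5) for each regular row $\alpha$. Group these rows by $K$ and by the restriction of $\alpha$ to $K$. There are at most $(m+1)^dq^{\lambda d}\le q^{h/4}$ groups.

Consider one group, and a nonzero entry $(\alpha,\beta)$ of $A\circ R$ in it. Then $\beta\in Y$, and Proposition 4(b) gives $m\notin Z=Z(\alpha,\beta)$. Take $\alpha'$ as in (5), so that $Z(\alpha',\beta)=Z\cap K$. Since $(\alpha',\beta)\in X\times Y$, we have $M(\alpha',\beta)>0$. By (3),
$$|W(Z\cap K)|\ge2 .$$
A member of $W(Z\cap K)$ outside $K$ belongs to $W(K)$. By Proposition 3(d), there is at most one such member. So some $j\in W(Z\cap K)$ lies in $K$, and therefore
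$$j\in W(Z)\quad\text{and}\quad\{j\}\cup\Gamma(j)\subseteq K.\tag{6}$$

Within the group, whether $j$ satisfies (6) depends only on $\beta$. Classify the columns by the smallest such $j$. We have just shown that $A\circ R$ vanishes, within the group, on columns having no such $j$.

On the block belonging to $j$, we have $A\circ R=A_j\circ R$. This is a submatrix of $A_j$ with rescaled rows and columns, so its rank is at most $\rho$. By (4), the regular rows contribute at most
$$q^{h/4}m\rho\le q^{m+1-h/4}\le2^{-d}q^m .\qquad\square$$

### 3.5. Proof of the lower bound

**Proposition 7.** *If $0\le\varepsilon\le q^{-4m}$, then $\operatorname{rk}_+(M+\varepsilon)\ge2^{d-2}$.*

**Proof.** Write $M+\varepsilon=\sum_{t=1}^r u_tw_t^{\mathsf T}$ with nonzero nonnegative vectors. We may assume $r\le2^m$. Scale $u_t$ and $w_t$ to have the same largest entry, which is then at most $\sqrt{m+1}$.

Replace by zero all entries of $u_t$ and $w_t$ that are at most $\sqrt\varepsilon$, and let $R_t$ be the resulting product. The nonzero entries of $R_t$ exceed $\varepsilon$, so $R_t$ vanishes wherever $M$ does. Moreover $M=\sum_tR_t+E$, where the entries of $E$ have absolute value at most
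$$\varepsilon+2^m\sqrt{\varepsilon(m+1)}\le4^mq^{-2m}.$$

The absolute row sums of $A\circ E$ are thus at most $(8/q)^m<1$. Hence $A+A\circ E$ is injective on the subspace of Proposition 4(a), and
$$\operatorname{rank}(A+A\circ E)\ge(q-1)^m\ge\tfrac34q^m.\tag{7}$$

Let $W_j$ be the indicator matrix of $j\in W(Z(\alpha,\beta))$. It depends on at most three entries of $\alpha$, so its rank is at most $q^3$. By (3) and Proposition 4, we have $A\circ M=\sum_jA_j\circ W_j-A$. Therefore
$$A+A\circ E=\sum_{j=1}^mA_j\circ W_j-\sum_{t=1}^rA\circ R_t .$$

Rank is submultiplicative under $\circ$, so by (4) the first sum has rank at most $mq^3\rho\le2^{-d}q^m$. Proposition 6 and (7) now give
$$\tfrac34\le(2r+1)2^{-d}\le3r\,2^{-d}.\qquad\square$$

**Proof of Theorem 2.** Take $m=\lfloor b/(20\log b)\rfloor$, which is large when $b_0$ is. Then $4m\log q\le b$, so $\varepsilon\le q^{-4m}$. Also $b/\log b\le3l^{1/3}$, so $2mq^2=32m^3\le l$.

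By Theorem 1 and Propositions 2 and 7, the size is at least $2^{d-2}-1$, where $d=\Omega(m/\log^4m)=\Omega(b/\log^5b)$. The last assertion is the case $\varepsilon=0$, $l=\lfloor n/2\rfloor$. □

Short cycles already suffice for a superpolynomial bound, as the choice $\varepsilon=0$, $l=\lceil\log^4n\rceil$ shows.

## 4. Upper bounds

We now show that Theorem 2 does not extend to (L2), to inverse-polynomial errors with an exponential bound, or to semidefinite formulations.

### 4.1. A polynomial size formulation

The next observation uses the flows of Godinho et al. (2014).

**Proposition 8.** *A linear formulation of size $O(n^4)$ implies (L2) and the TDCI.*

**Proof.** For a customer $v$, consider the walks that leave the depot, make $n$ customer visits and return, visiting $v$ exactly once. Other customers may be repeated, though not consecutively. The convex hull $Q_v$ of these walks is a projection of a unit flow polytope. The network is acyclic, has $O(n^3)$ arcs, and its nodes record the location, the period and whether $v$ has been visited. So $\bigcap_vQ_v\supseteq P^n$ has a formulation of size $O(n^4)$.

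It suffices to check (L2) on a walk that visits $v_1$ once. Take the indices $i\in\{2,\dots,l\}$ such that the walk is at $v_i$ in period $k+i-1$, and split them into maximal runs of consecutive indices. Each arc of the walk counted in (L2) lies inside a run, enters a run from $v_1$, or leaves a run for $v_1$.

A run of length $r$ has $r-1$ inner arcs, and it cannot be both preceded and followed by $v_1$. It thus contributes at most $r$ arcs, while its $x$ variables contribute $-r$. This proves (L2), which dominates the TDCI. □

### 4.2. Approximate and semidefinite formulations

**Theorem 4.** *For $0<\varepsilon\le1$, there is a linear formulation of size $(n/\varepsilon)^{O(\log n)}$ that $\varepsilon$-implies (L1)–(L5). There is also a semidefinite formulation of size $n^{O(\log n)}$ that implies (L1)–(L5).*

We first treat the essential part of the slack matrix. Fix $k$ and $l$, allowing also $l=2,3$ in (1) and in the formula for $\sigma_4$. Consider the submatrix $\Omega$ on which $v_1=\pi_1$ and $v_2=\pi_2$ are two given customers. In this subsection all products of matrices are entrywise.

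Let $\chi_i$ indicate that position $i$ is charged, and put $\chi=\sum_{i=3}^{l+1}\chi_i$. On $\Omega$ the slack of (L1) is $\sigma=\chi-1$. The idea is to cancel the $-1$ against the first charged position, which we recognize by comparing fingerprints of prefixes. We use multilinear extensions and their restrictions to lines, a standard device (Beaver and Feigenbaum, 1990).

Let $p>n$ be a prime and $s=\lceil\log n\rceil$. Call a nonnegative matrix *small* if its nonnegative rank is $p^{O(\log n)}$, with an absolute implied constant. Products of boundedly many small matrices are small, and so are nonnegative combinations of $p^{O(\log n)}$ of them.

Choose distinct points $\omega_1,\dots,\omega_{l+1}\in\{0,1\}^s$. Let $g_i$ be the multilinear polynomial over $\mathbb F_p$ that equals $v_j-\pi_j$ at $\omega_j$ for $j\le i$ and vanishes at the other points of $\{0,1\}^s$. It is the difference of a polynomial determined by the row and one determined by the column. Let $\phi_i$ be the fraction of points of $\mathbb F_p^s$ at which $g_i$ vanishes, and put
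$$\psi=\sum_{i=3}^{l+1}\chi_i\phi_{i-1},\qquad\theta=\frac{s}{p-1}.$$

**Proposition 9.** *On $\Omega$, the matrices $\chi_i$, $1-\chi_i$, $\phi_i$ and $1-\phi_i$ are small. So are $\delta+(\psi-1)$ and $\delta-(\psi-1)$, for every $\delta\ge l\theta$.*

**Proof.** Split $\Omega$ into $n^{O(1)}$ submatrices according to $v_{i-1},v_i,\pi_{i-1},\pi_i$ and the index, if any, of $\pi_i$ among $v_1,\dots,v_{i-1}$. Call these the *$i$-cells*. Since $\chi_i$ is constant on each, $\chi_i$ and $1-\chi_i$ are small. The matrices $\phi_i$ and $1-\phi_i$ are averages of $p^s$ nonnegative matrices with at most $p$ distinct rows each.

Next we show that
$$[v_j\ne\pi_j]\,(\theta-\phi_i)\quad\text{is small for }j\le i.\tag{8}$$
For $u\in\mathbb F_p^s$, let $\nu_u$ be the number of nonzero $t\in\mathbb F_p$ with $g_i(\omega_j+tu)=0$. Then $\phi_i$ is the average of $\nu_u/(p-1)$ over $u$.

If $v_j\ne\pi_j$, this polynomial in $t$ is nonzero at $t=0$ and has degree at most $s$, so $\nu_u\le s$. Hence $[v_j\ne\pi_j](s-\nu_u)$ is nonnegative. It depends on the row only through a univariate polynomial of degree at most $s$, so it has at most $p^{s+1}$ distinct rows. Averaging over $u$ proves (8).

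Since $\phi_2=1$ on $\Omega$,
$$\psi-1=\sum_{i=3}^{l+1}\bigl(\chi_i\phi_{i-1}-\phi_{i-1}+\phi_i\bigr)-\phi_{l+1}.$$
On an $i$-cell, there are three possibilities for the $i$-th summand.

- If $\pi_i=v_i$, the summand is zero.
- If $\chi_i=1$, the summand is $\phi_i$, and $v_i\ne\pi_i$.
- Otherwise the summand is $\phi_i-\phi_{i-1}$, and some fixed $j<i$ has $v_j\ne\pi_j$ throughout the cell. Indeed, either $j=i-1$ works, or $\pi_i=v_j$ for some $j<i$. In the latter case $\pi_j\ne v_j$, because a tour repeats no customer.

In each case, (8) shows that $\theta$ plus or minus the summand is small. The same holds for $\phi_{l+1}$, since $v_{l+1}=\pi_1\ne\pi_{l+1}$. Adding these $l$ terms and the constant $\delta-l\theta$ completes the proof. □

**Proof of Theorem 4.** We first work on $\Omega$. Choose a prime $p=(n/\varepsilon)^{O(1)}$ with $p>n$ and $l\theta\le\varepsilon$. By Proposition 9,
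$$\sigma+\varepsilon=\sum_i\chi_i(1-\phi_{i-1})+(\varepsilon+\psi-1)$$
has nonnegative rank $(n/\varepsilon)^{O(\log n)}$.

For the semidefinite bound, take $\delta=1/(2l+1)$ and a prime $p=n^{O(1)}$ with $p>n$ and $l\theta\le\delta$. The matrices
$$\chi\sigma=\sum_{i\ne j}\chi_i\chi_j,\qquad \psi\sigma=\sum_{i\ne j}\phi_{i-1}\chi_i\chi_j,\qquad l-\chi=1+\sum_i(1-\chi_i)$$
are small. Expanding with $\chi=\sigma+1$ and $2\delta=(1-\delta)/l$ verifies the identity
$$(1-\delta)\sigma=(\delta+1-\psi)\,\chi\sigma+(\delta+\psi-1)\Bigl(\sigma^2+\frac{\chi\sigma}{l}\Bigr)+\frac{(l-\chi)\,\psi\sigma}{l}.$$

The right side is built by sums and products from small matrices and $\sigma^2$. Semidefinite rank is at most nonnegative rank, and it is subadditive and submultiplicative under entrywise operations. It also satisfies $\operatorname{rk}_{\rm psd}(\sigma^2)\le\operatorname{rank}\sigma=n^{O(1)}$ (see Fawzi et al., 2015). Hence $\operatorname{rk}_{\rm psd}\sigma=n^{O(\log n)}$ on $\Omega$.

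It remains to split the full slack matrices into $n^{O(1)}$ submatrices with the same bounds. Fix $k$ and $l$. The subtracted indicator in (1) or (2) is determined by boundedly many entries of $v$ and $\pi$, together with the index of $\pi_{l+1}$ in the cycle. Split according to these data. Where the indicator is zero, the slack is a sum of at most $n$ indicators of polynomial nonnegative rank. Where it is one, we have the following cases.

- For (L1) we are in a submatrix $\Omega$. For (L4) we are in its reversal.
- For (L3), let $\pi_{l+1}=v_a$. Then $\sigma_3$ equals $\sigma_4$ for the cycle $v_a,\dots,v_l$ starting in period $k+a-1$, plus the terms of (2) with $j\le a$.
- For (L5), $\sigma_5$ equals $\sigma_4$ for the same cycle if $\tau_4=1$, and for the cycle $v_1,\dots,v_{l-1}$ otherwise.

We add the ranks over all submatrices and apply Theorem 1. Intersecting with the formulation of Proposition 8 covers (L2). □

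## 5. Conclusions

Exactly one of the five families of facets of Miranda-Bront et al. (2014) can be implied by a linear formulation of polynomial size. For each of the other four, the size is governed by the accuracy required. If violations of $2^{-b}$ are allowed, with $n$ large and $\log n\le b\le n^{1/3}$, then Theorems 2 and 4 place the minimum size between
$$2^{\Omega(b/\log^5b)}\quad\text{and}\quad 2^{O(b\log n)}.$$
In this range, its logarithm is determined up to a factor polylogarithmic in $n$.

These results concern the size of a single formulation that is independent of the costs. They do not bound the running time of a cutting plane algorithm.

Two gaps remain. The dynamic program of Held and Karp (1962) describes $P^n$ with $O(n^22^n)$ inequalities, and we do not know whether the exponent $1/3$ in Theorem 2 can be raised to $1-o(1)$. We also have not determined whether the sizes in Theorem 4 can be made polynomial.
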